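# An $N^{4/3}$ threshold for overfitting in linearly constrained β-models of slowly increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with $N$ nodes has no obvious sample size. Eli and Schweinberger (2024) asked whether the Bayesian Information Criterion for β-models should use $N-1$, $\binom N2$, or something in between. We determine the worst-case threshold for overfitting when the models are nested linear subspaces, the larger dimension satisfies $p\to\infty$ and $p=N^{o(1)}$, and the smaller dimension is $o(p)$. The threshold is $N^{4/3}$: with sample size $N^\alpha$, the worst-case probability of overfitting tends to 0 if $\alpha>4/3$ and to 1 if $\alpha<4/3$. The threshold drops to $N$ if the absolute propensities are bounded by some $H_N$ with $\log N\le H_N=o(p\log N)$. These conclusions follow from a non-asymptotic likelihood ratio bound, valid whether or not maximum likelihood estimates exist, and from matching examples.

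*Keywords:* β-model, Bayesian Information Criterion, effective sample size, likelihood ratio, upper bound theorem

## 1. Introduction

Models for network data are often compared by penalizing their maximized likelihoods, and the penalty requires a notion of sample size. The difficulty is already present in the β-model (Chatterjee et al., 2011). Here each of $N$ nodes has a propensity $\beta_i\in\mathbb R$, and edges appear independently with log odds $\beta_i+\beta_j$. Submodels arise from linear constraints on $\beta$, for instance by equating propensities within groups or by expressing them through node covariates.

The Bayesian Information Criterion or BIC (Schwarz, 1978) subtracts $p\log n$ from twice the maximized loglikelihood of a model with $p$ parameters. Eli and Schweinberger (2024) found that the customary choice $n=\binom N2$ was conservative in simulations, as was the extended BIC or EBIC (Chen and Chen, 2008). They left open whether $n$ should be $N-1$, $\binom N2$, or an intermediate function of $N$. They also proposed a selection rule, with a non-asymptotic guarantee for choosing between two known parameter vectors.

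Several related results are available. Krivitsky and Kolaczyk (2015) showed that effective sample sizes based on Fisher information have order $N$ or $N^2$ in simple network models, depending on sparsity. For sparse β-models, Chen et al. (2021) considered both $\binom N2$ and the number of edges as sample sizes. Shang et al. (2026) obtained consistent selection under bounded propensities and further conditions, inflating the BIC penalty by a factor $\log\log N$. Yan et al. (2023) proved Wilks-type theorems for specified and homogeneous null hypotheses, under conditions that keep edge probabilities from approaching 0 or 1 too quickly.

The closest work is that of Chardon et al. (2026). For logistic regression with $n$ observations and $3\le p\le n$ parameters, they showed that the worst-case loglikelihood ratio has order $p\log(\mathrm en/p)$. Applied to β-models with $p=N^{o(1)}$, their upper bound on twice the loglikelihood ratio is $(4+o(1))\,p\log N$, which corresponds to sample size $N^4$. Their lower bound holds up to an unspecified constant and concerns designs without network structure.

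We find the exact constant for β-models when $p\to\infty$ and $p=N^{o(1)}$. It is $4/3$, so the intermediate possibility raised by Eli and Schweinberger does occur. The constant is $1$ if the bound on the propensities is at least $\log N$ but of smaller order than $p\log N$. The upper bound also yields a non-asymptotic guarantee for selecting between nested models with unknown parameters. We conclude with the networks that attain the two constants.

## 2. Main results

Consider a β-model random graph with $N\ge3$ nodes, degrees $D=(d_1,\dots,d_N)$, and data-generating vector $\beta$. The loglikelihood is
$$
\ell(\gamma)=\langle D,\gamma\rangle-\sum_{i<j}\log(1+\mathrm e^{\gamma_i+\gamma_j}).
$$
For $B\subset\mathbb R^N$, define $\hat\ell(B)=\sup_{\gamma\in B}\ell(\gamma)$ and $\Lambda(B)=\hat\ell(B)-\ell(\beta)$. The supremum need not be attained. Let $\beta_+=\max\{0,\beta_1,\dots,\beta_N\}$.

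**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B\subset\mathbb R^N$ be a linear subspace of dimension $p\ge1$, let $\beta\in B$ and $\delta\in(0,1)$, and put $x=p\log(2p\log N)+\log(1/\delta)$. With probability at least $1-\delta$,*
$$
\Lambda(B)\le\min\left\{\left\lfloor\frac{2p}3\right\rfloor\log N,\ \left(\frac p2+12\right)\log N+4\beta_+\right\}+C\left(\sqrt{x\,p\log N}+x\right).\tag{1}
$$

The last term is $o(p\log N)$ when $p=N^{o(1)}$ and $\log(1/\delta)=o(p\log N)$. Neither leading coefficient in (1) can be reduced.

**Theorem 2.** *In each case below, there exist a linear subspace $B\subset\mathbb R^N$ of dimension $p$ and a vector $\beta\in B$ with the stated properties.*

*(a) Let $p\ge4$, $N\ge2p$ and $m=\lfloor(p-1)/3\rfloor$. Then $\|\beta\|_\infty\le3p\log N$, and $\Lambda(B)\ge2m\log\{N/(2p)\}$ with probability at least $\mathrm e^{-m}/2$.*

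*(b) Let $p\to\infty$, $p=N^{o(1)}$ and $H_N/(p\log N)\to\infty$. Then $\|\beta\|_\infty\le H_N$, and $\Lambda(B)\ge(2/3-o(1))\,p\log N$ with probability tending to 1.*

*(c) Let $p\to\infty$ and $p=N^{o(1)}$. Then $\beta_1=\dots=\beta_N\in[-\log N,0]$, and $\Lambda(B)\ge(1/2-o(1))\,p\log N$ with probability tending to 1.*

In particular, for fixed $p\in\{4,7,10,\dots\}$, the coefficient $\lfloor2p/3\rfloor$ is the smallest one that holds uniformly with probability tending to 1.

To apply these results to the BIC, let $B_1\subset B_2$ be linear subspaces of dimensions $p_1<p$. The BIC with sample size $N^\alpha$ selects $B_2$ when
$$
2\{\hat\ell(B_2)-\hat\ell(B_1)\}>\alpha\,(p-p_1)\log N.\tag{2}
$$
Let $\mathrm{err}_N(\alpha)$ be the supremum of the probability of (2) over all such pairs of models and all $\beta\in B_1$ with $\|\beta\|_\infty\le H_N$. We allow $H_N=\infty$.

**Corollary 3.** *Suppose $p\to\infty$, $p=N^{o(1)}$ and $1\le p_1=o(p)$. Then $\mathrm{err}_N(\alpha)\to0$ for fixed $\alpha>\alpha^*$ and $\mathrm{err}_N(\alpha)\to1$ for fixed $\alpha<\alpha^*$, where*
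$$
\alpha^*=\begin{cases}4/3&\text{if }H_N/(p\log N)\to\infty,\\[2pt] 1&\text{if }\log N\le H_N=o(p\log N).\end{cases}
$$

In this regime, the sample size $\binom N2$ is larger than needed to prevent overfitting, while $N-1$ is too small if propensities are unrestricted. The condition $p_1=o(p)$ covers the comparison of a small baseline model with a richer one. Some condition of this kind is necessary, because a single additional parameter can raise the loglikelihood by an arbitrarily large multiple of $\log N$.

**Proposition 4.** *Let $\alpha>0$ and $\delta\in(0,1)$. For all large $N$, there exist linear subspaces $B_1\subset B_2$, whose dimensions differ by one and are bounded in $N$, and a vector $\beta\in B_1$, such that (2) has probability at least $1-\delta$.*

Taking $\alpha=4$ shows that both the BIC and the EBIC used by Eli and Schweinberger (2024) can overfit. A uniformly valid rule is obtained by charging for the full dimension of the larger model. Let $\pi(\gamma)$ be the vector of edge probabilities under $\gamma$, and define the distance $h$ by
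$$
h^2(\pi,\pi')=\sum_{i<j}\left\{\left(\sqrt{\pi_{ij}}-\sqrt{\pi'_{ij}}\right)^2+\left(\sqrt{1-\pi_{ij}}-\sqrt{1-\pi'_{ij}}\right)^2\right\}.
$$

**Corollary 5.** *Let $B_2$ be a linear subspace of dimension $p\ge1$, and let $B_1\subset B_2$ be nonempty. With $C$, $\delta$ and $x$ as in Theorem 1, select $B_2$ if*
$$
\hat\ell(B_2)-\hat\ell(B_1)>\lambda,\qquad\lambda=\lfloor2p/3\rfloor\log N+C\left(\sqrt{x\,p\log N}+x\right),
$$
*and select $B_1$ otherwise. If $\beta\in B_1$, then $B_1$ is selected with probability at least $1-\delta$. If $\beta\in B_2$ and $\inf_{\gamma\in B_1}h^2(\pi(\beta),\pi(\gamma))>4\lambda$, then $B_2$ is selected with probability at least $1-\delta$.*

With $\delta=1/N$, this gives the confidence level of Theorem 1 of Eli and Schweinberger (2024) for unknown parameters. Their statistic
$$
T_{1;2}(D)=\left\langle D-\tfrac12E_{\beta^{(1)}}D-\tfrac12E_{\beta^{(2)}}D,\ \beta^{(1)}-\beta^{(2)}\right\rangle
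$$
has no such guarantee when $\beta^{(1)}$ and $\beta^{(2)}$ are exact maximizers over nested linear subspaces. Indeed, the likelihood equations in $B_2$ give
$$
T_{1;2}(D)=-\tfrac12\left\langle E_{\beta^{(1)}}D-E_{\beta^{(2)}}D,\ \beta^{(1)}-\beta^{(2)}\right\rangle\le0,
$$
so that $B_1$ is never favored.

Our thresholds are worst-case values, and much smaller penalties can suffice for particular models. We have not computed $C$. We also do not determine the threshold when $H_N$ has order exactly $p\log N$ or when $p$ is a power of $N$.

## 3. Examples

The two constants have an informal explanation. Fitting an edge of probability about $N^{-2}$ increases twice the loglikelihood by about $4\log N$. Singling out that edge ordinarily takes four parameters, two for each endpoint, which gives $\log N$ per parameter. In the first example below, three parameters suffice, which gives $(4/3)\log N$.

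### 3.1. Staircase networks: three parameters per edge

Fix integers $K,m\ge1$ and $r\ge0$ such that $n=\lfloor N/(2K)\rfloor\ge2$, and fix $q\in[N^{-2},1/2)$. Choose disjoint sets $I_1,J_1,\dots,I_K,J_K$ of $n$ nodes each, and let $J_{K+1}$ contain the remaining nodes. Write $L=\log N$ and $\theta=\log\{(1-q)/q\}\in(0,2L]$, and set
$$
\beta_i=6kL-\theta\quad(i\in I_k),\qquad\beta_j=-6kL\quad(j\in J_k).\tag{3}
$$
We call $I_1\times J_1,\dots,I_K\times J_K$ the *blocks*. Pairs in blocks have edge probability $q$, and all other pairs have log odds of absolute value at least $4L$. Let $\mathcal R$ be the event that every pair outside the blocks takes its more probable value. This event is independent of the blocks and has probability at least $1-N^{-2}$.

Give the nodes $i\in I_1\cup\dots\cup I_K$ distinct covariates $s_i\in(1,2]$. Number the nodes within each of $J_1,\dots,J_K$ by $y_j\in\{1,\dots,n\}$, and put $y_j=0$ on $J_{K+1}$. For $\xi>0$, let $B$ consist of the vectors
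$$
\begin{aligned}
w_i&=6kL\,P(0)/\theta-P(s_i)&&(i\in I_k),\\
w_j&=-6kL\,P(0)/\theta-\xi\{Q_2(k)\,y_j^2-2Q_1(k)\,y_j\}&&(j\in J_k).
\end{aligned}\tag{4}
$$
Here $P,Q_1,Q_2$ are polynomials of degrees at most $2m$, $m-1$, $2r$, and the coefficient of $s^{2m}$ in $P$ is required to equal $Q_2(0)$. Thus $B$ is a linear subspace of dimension at most $3m+2r+1$. It contains $\beta$, which corresponds to $P\equiv\theta$ and $Q_1=Q_2=0$.

Let $X$ be the number of edges in the blocks, and let $X_1$ be the number of blocks with exactly one edge. Call a block *crowded* if it has more than one edge.

**Proposition 6.** *If $\xi$ is small enough, then $\Lambda(B)\ge X_1\log\{1/(2q)\}$ whenever $\mathcal R$ occurs, $X\le m$, and at most $r$ blocks are crowded. If in addition no block is crowded, then $\hat\ell(B)\ge-m\log2$.*

### 3.2. Erdős–Rényi graphs: four parameters per edge

Let all edges have probability $q$, and let $B$ consist of the vectors $(P(1),\dots,P(N))$ with $P$ a polynomial of degree less than $p$. This adapts the Vandermonde construction of Chardon et al. (2026) to nodes. Put $m=\lfloor(p-1)/4\rfloor$, and suppose the graph has $X$ edges, where $1\le X\le m$.

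Let $O$ be the set of non-isolated nodes. The vector $w_i=-\prod_{j\in O}(i-j)^2$ belongs to $B$, vanishes on $O$, and is negative elsewhere. Add increasing multiples of $w$ to the constant vector with edge probability $1/(2m)$. The limiting likelihood is at least
$$
(2m)^{-X}\{1-1/(2m)\}^{2m^2}\ge(2m)^{-X}\mathrm e^{-2m}.
$$
Since $\ell(\beta)\le X\log q$, we obtain
$$
\Lambda(B)\ge X\log\{1/(2mq)\}-2m.\tag{5}
$$

## 4. Appendix

Throughout, $L=\log N$, and $Y_e$ is the edge indicator of the pair $e=\{i,j\}$. Put $\eta_e=|\beta_i+\beta_j|$. If $\beta_i+\beta_j\le0$, let $\sigma_e=1$ and $Z_e=Y_e$. Otherwise let $\sigma_e=-1$ and $Z_e=1-Y_e$. We call $e$ *surprising* if $Z_e=1$. For $v\in\mathbb R^N$ and $s\in\mathbb R$, define
$$
v_e=\sigma_e(v_i+v_j),\quad q_e(s)=\mathrm{logit}^{-1}(s-\eta_e),\quad q_e=q_e(0),\quad g_e(s)=Z_es-\log(1-q_e+q_e\mathrm e^s).
$$
Then $\mathrm{pr}(Z_e=1)=q_e\in[\mathrm e^{-\eta_e}/2,\mathrm e^{-\eta_e}]$ and
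$$
\ell(\beta+v)-\ell(\beta)=\sum_eg_e(v_e).
$$
For a set $F$ of pairs, write $q(F)=\sum_{e\in F}q_e$. Let $\mathrm{KL}(\pi,\pi')$ be the Kullback–Leibler divergence between products of Bernoulli distributions with probability vectors $\pi$ and $\pi'$.

We begin with three auxiliary results. In the first two, $B$ is a linear subspace of dimension $p$. The first is a standard property of exponential families.

**Lemma 7.** *There is a maximizing sequence for $\ell$ in $B$ whose edge probabilities converge to a vector $\hat\pi$, and $\hat\ell(B)-\ell(\gamma)=\mathrm{KL}(\hat\pi,\pi(\gamma))$ for all $\gamma\in B$.*

*Proof.* The function $\ell$ is bounded above and has a bounded Hessian. Hence its gradient within $B$ tends to zero along any maximizing sequence. Pass to a subsequence whose edge probabilities converge to some $\hat\pi$. Then $\sum_{i<j}(Y_{ij}-\hat\pi_{ij})(\gamma_i+\gamma_j)=0$ for all $\gamma\in B$, so $\ell(\gamma)+\mathrm{KL}(\hat\pi,\pi(\gamma))$ is constant on $B$. Evaluating along the subsequence identifies the constant as $\hat\ell(B)$. □

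The second is a truncated version of the bound of Chardon et al. (2026, Lemma 2.2) on Shtarkov sums.

**Lemma 8.** *For any set $F$ of pairs and any $c_e\in(0,\infty]$,*
$$
E\exp\left\{\sup_{v\in B}\sum_{e\in F}g_e(\min\{v_e,c_e\})\right\}\le\left\{1+\sum_{e\in F}q_e(c_e)\right\}^p.
$$
*In particular, $E\,\mathrm e^{\Lambda(B)}\le N^{2p}$ when $\beta\in B$.*

*Proof.* The left side equals $\sum_{z\in\{0,1\}^F}\sup_vP_v(z)$, where $P_v$ is the product distribution with probabilities $q_e(\min\{v_e,c_e\})$. Let $U_e$ be independent and uniform on $(0,1)$. The pattern with coordinates $\mathbf 1\{U_e<q_e(\min\{v_e,c_e\})\}$ has distribution $P_v$. Hence the sum is at most the expected number of patterns obtained as $v$ ranges over $B$.

Only coordinates with $U_e<q_e(c_e)$ can be nonzero, and each of these indicates whether an affine function of $v$ is positive. If there are $n$ such coordinates, the number of patterns is at most $\sum_{j\le p}\binom nj$. With $\mu=\sum_{e\in F}q_e(c_e)$, we have $E\binom nj\le\mu^j/j!$ and $\sum_{j\le p}\mu^j/j!\le(1+\mu)^p$. □

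The third combines the sampling argument of Clarkson and Shor (1989) with the proof of the asymptotic upper bound theorem by Seidel (1995). We include the argument because we need the dependence on the dimension.

**Lemma 9.** *Let $f_1,\dots,f_n$ be affine functions on $\mathbb R^d$ that are negative at the origin. The number of $k$-element sets of the form $\{l:f_l(y)>0\}$, $y\in\mathbb R^d$, is at most $2^{2d+k+1}(n+d+1)^{d/2}$.*

*Proof.* Choose a point $y$ for each such set, and move it slightly toward the origin so that no $f_l$ vanishes there. Enclose these points and the origin in the interior of a simplex. Perturb the functions, preserving their signs at these points, so that their zero sets and the facet hyperplanes of the simplex are in general position. The sets now correspond to distinct cells inside the simplex. Each of these cells has a vertex at which at most $k$ functions are positive, and each vertex belongs to at most $2^d$ cells.

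Retain each constraint $f_l\le0$ independently with probability $1/2$, and intersect the retained constraints with the simplex. Each vertex just described is a vertex of the resulting simple polytope with probability at least $2^{-d-k}$.

It remains to show that this polytope has at most $2(n+d+1)^{d/2}$ vertices. For a generic height function, each vertex has $\lceil d/2\rceil$ edges that all ascend or all descend. It is therefore the lowest or highest point of a face of dimension $\lceil d/2\rceil$. Such a face is determined by $\lfloor d/2\rfloor$ of the at most $n+d+1$ facets. □

*Proof of Theorem 1.* Put $\varepsilon=\sqrt{x/(pL)}$ and $t=\varepsilon L$, so that
$$
pt=\sqrt{xpL},\qquad x=\varepsilon pt,\qquad 2\le2pL\le\mathrm e^{\varepsilon t}.\tag{6}
$$
Let $\varepsilon_0>0$ be a small absolute constant. If $\varepsilon>\varepsilon_0$, Lemma 8 gives $\Lambda(B)\le2pL+x\le2\varepsilon_0^{-1}pt+x$ with probability at least $1-\delta$, which suffices.

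Assume from now on that $\varepsilon\le\varepsilon_0$. By (6), taking $\varepsilon_0$ small makes $t$ and $L$ large and makes any fixed polynomial in $pL$ smaller than $\mathrm e^{t/2}$. The constants $C,C_1,C_2$ below are absolute and do not depend on $\varepsilon_0$. Call an event *negligible* if its probability is at most $\mathrm e^{-5x}$. We discard six negligible events. Their total probability is less than $\delta$, because $x\ge\log2+\log(1/\delta)$.

*Step 1: Localization.* Let $R=3pL$ and
$$
V=\{v\in B:\mathrm{KL}(\pi(\beta+v),\pi(\beta))\le R\}.
$$
By Lemma 8, the event $\Lambda(B)\ge R$ is negligible. Outside it, Lemma 7 shows that a maximizing sequence eventually lies in $\beta+V$, so $\Lambda(B)=\sup_{v\in V}\sum_eg_e(v_e)$.

The pair $e$ contributes $\int_0^{v_e}s\,q_e'(s)\,ds$ to the divergence, and $q_e'(s)\ge\mathrm e^{-|s-\eta_e|}/4$. In particular, $q_e'(s)\ge q_e/11$ for $|s|\le1$. Restrict the integral to $|s|\le1/p$, to $[u-1,u]$, or to $[\eta_e+1,\eta_e+2]$. This gives, for all $v\in V$ and $u\ge2$,
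$$
q(\{e:|v_e|>1/p\})\le22p^2R,\tag{7}
$$
$$
q(\{e:v_e\ge u,\ \eta_e\ge u\})\le11R\,\mathrm e^{-u},\tag{8}
$$
$$
|\{e:v_e\ge\eta_e+2\}|\le30R.\tag{9}
$$

Let $E_0$ be the set of pairs $e$ with $|v_e|>1$ for some $v\in V$, and fix such a vector $v^e$ for each $e\in E_0$. We claim that
$$
q(E_0)\le W,\qquad W=88p^3R.\tag{10}
$$
A related bound on heavy coordinates appears in Clarkson et al. (2019). To prove (10), retain each pair $e$ independently with probability $2q_e/W$. Call $e\in E_0$ *isolated* if it is retained and no other retained pair $f$ has $|v^e_f|>1/p$. By (7), this happens with probability at least $q_e/W$. Any $p+1$ isolated pairs would give a strictly diagonally dominant, hence nonsingular, matrix $(v^e_f)$ of order $p+1$. This is impossible because $\dim B=p$. Taking the expected number of isolated pairs proves (10).

*Step 2: Small and moderate changes of log odds.* Equip the space of vectors $(v_e)_{e\notin E_0}$, $v\in B$, with the norm
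$$
\|v\|=\max\left\{\max_{e\notin E_0}|v_e|,\ \sqrt{\Sigma(v)/x}\right\},\qquad\Sigma(v)=\sum_{e\notin E_0}q_ev_e^2.
$$
Its unit ball has a $1/2$-net with at most $5^p\le\mathrm e^{3x}$ points. At each of them, Bernstein's inequality shows that $\sum_{e\notin E_0}(Z_e-q_e)v_e$ exceeds $8x$ with probability at most $\mathrm e^{-8x}$. Outside a negligible event, this sum is therefore at most $16x\|v\|$ for all $v\in B$. Since $g_e(s)\le(Z_e-q_e)s-q_es^2/22$ for $|s|\le1$, all $v\in V$ satisfy
$$
\sum_{e\notin E_0}g_e(v_e)\le16x+16\sqrt{x\Sigma(v)}-\Sigma(v)/22\le Cx.
$$

For $e\in E_0$, put $c_e=\infty$ if $\eta_e\le5t$, and $c_e=4t$ otherwise. Then $q_e(c_e)\le2\mathrm e^{5t}q_e$. By Lemma 8 and (10), outside a negligible event,
$$
\sup_{v\in B}\sum_{e\in E_0}g_e(\min\{v_e,c_e\})\le p\log(1+2\mathrm e^{5t}W)+5x\le Cpt.
$$
For $v\in V$, truncation affects only the pairs in
$$
A(v)=\{e:\eta_e>5t,\ v_e>4t\}\subset E_0.
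$$
For such a pair, $g_e(v_e)-g_e(4t)$ is nonpositive if $Z_e=0$. If $Z_e=1$, it equals $\log\{q_e(v_e)/q_e(4t)\}\le\min\{v_e,\eta_e\}$. Thus
$$
\Lambda(B)\le Cpt+\sup_{v\in V}\sum_{e\in A(v)}Z_e\min\{v_e,\eta_e\}.\tag{11}
$$

*Step 3: Rectangles.* Define
$$
A^+(v)=\{e:L+5t<\eta_e\le3L,\ v_e>L+5t\},\qquad F=\bigcup_{v\in V}A^+(v).
$$
A *rectangle* is the set $I\times J$ of pairs between two disjoint sets of nodes. Group the nodes by the value of $\lfloor\beta_i\rfloor$. The pairs between two groups form a rectangle. Repeated halving partitions the pairs within a group into rectangles, with each node in at most $\lceil\log_2N\rceil$ of them.

Keep the rectangles that meet $F$. Each node belongs to at most $CL$ of these. On each of them, $\sigma_e$ is constant, $q_e$ varies by a factor less than 8, and
$$
L+4t\le\eta_e\le3L+2.\tag{12}
$$

We now trim these rectangles. Suppose $(i,j)\in A^+(v)\cap(I\times J)$ with $v\in V$. For every $(i',j')\in I\times J$,
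$$
v_{ij}=v_{ij'}+v_{i'j}-v_{i'j'}.
$$
As $v_{ij}>3$, one of the three pairs on the right belongs to $E_0$. Averaging over $(i',j')$ shows that $E_0$ fills at least a third of row $i$, of column $j$, or of the whole rectangle.

If $E_0$ fills at least a third of the rectangle, leave the rectangle unchanged. Otherwise replace it by $I_0\times J$ and $(I\setminus I_0)\times J_0$, where $I_0$ and $J_0$ are the rows and columns that $E_0$ fills to at least a third. In either case, at most $6|E_0\cap(I\times J)|$ pairs remain. The resulting rectangles are disjoint, cover $F$, and have total $q$-mass at most $48W$. Each node still belongs to at most $CL$ of them.

Let $q_{I,J}$ be the minimum of $q_e$ on a nonempty resulting rectangle $I\times J$. Call the rectangle *heavy* if
$$
q_{I,J}\min\{|I|,|J|\}\ge\mathrm e^{-L-t}.\tag{13}
$$
By (12), both sides of a heavy rectangle have at least $\mathrm e^{3t}$ nodes. The other resulting rectangles have total mass at most
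$$
8\mathrm e^{-L-t}\sum_{I\times J}(|I|+|J|)\le CL\,\mathrm e^{-t}.
$$
Let $G$ consist of their pairs together with all pairs with $\eta_e>3L$. Then $q(G)\le\mathrm e^{-t/2}$. The probability that $G$ contains at least $l$ surprising pairs is at most $q(G)^l$. Outside a negligible event, it therefore contains at most $10x/t=10\varepsilon p$ of them. Moreover,
$$
E\exp\left\{\sum_eZ_e\max(\eta_e-2L,0)\right\}\le(1+N^{-2})^{N^2}\le\mathrm e,
$$
so the sum in braces is at most $1+5x$ outside another negligible event.

Let $a(v)$ be the number of surprising pairs of $A^+(v)$ in heavy rectangles, and let $b(v)$ be the number of other surprising pairs in $A(v)$. A pair counted by $b(v)$ either belongs to $G$ or has $\min\{v_e,\eta_e\}\le L+5t$. Hence (11) gives
$$
\Lambda(B)\le Cpt+(L+5t)\sup_{v\in V}\{2a(v)+b(v)\}.\tag{14}
$$

*Step 4: Types and outliers.* This step is needed only for the second entry of the minimum in (1). The *type* of a heavy rectangle $I\times J$ with sign $\sigma$ is $(\sigma,\lfloor\min_{i\in I}\beta_i/L\rfloor)$. By (12), the propensities involved lie in $[-\beta_+-3L-2,\ \beta_+]$. The number $M$ of types therefore satisfies
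$$
M\le4\beta_+/L+12.\tag{15}
$$

Fix a type, and let $I^*$ and $J^*$ be the unions of the row sets and of the column sets of its rectangles. Propensities in $I^*$ differ by at most $L+1$. By (12), distinct nodes $i\in I^*$ and $j\in J^*$ thus have $\sigma_{ij}=\sigma$ and $\eta_{ij}\le4L+3\le5L-2$.

For $v\in V$, let $\tau=\max_{j\in J^*}\sigma v_j$. Call $i\in I^*$ a *row outlier* of this type if $\sigma v_i+\tau>5L$. By (9), there are at most $30R+1\le31R$ row outliers. Define *column outliers* in the same way, using $\tau'=\max_{i\in I^*}\sigma v_i$. The same bound applies to them.

*Step 5: Sampling.* Fix integers $a,b\ge0$ such that $k=2a+b$ lies in $[1,p+2]$. Call a tuple $(e_1,\dots,e_{a+b})$ *admissible* if there is $v\in V$ such that its first $a$ entries lie in $A^+(v)$ and in heavy rectangles, and its other entries lie in $A(v)$. Fix one such witness $v$ for each admissible tuple. Let $\mathcal E_{a,b}$ be the event that some admissible tuple consists of distinct surprising pairs.

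Let $\mu_1$ be the distribution on the union of the heavy rectangles that gives each pair of $I\times J$ a probability proportional to $q_{I,J}$. If there are no heavy rectangles, only $a=0$ needs to be considered. Let $\mu_2$ give probability $q_e/W$ to each $e\in E_0$ with $\eta_e>5t$, and give the remaining probability to a dummy pair with $v_e\equiv0$. Since $q_e\le384W\mu_1(e)$ on heavy rectangles, the union bound gives
$$
\mathrm{pr}(\mathcal E_{a,b})\le(384W)^{a+b}\rho,\tag{16}
$$
where $\rho$ is the probability that a tuple drawn from $\mu_1^{\otimes a}\otimes\mu_2^{\otimes b}$ is admissible.

To bound $\rho$, put $S=\lceil\mathrm e^t\rceil$ and construct $k$ random lists of length $S$, independently for each entry of the tuple. For each of the first $a$ entries, draw a heavy rectangle $I\times J$ with probability $\mu_1(I\times J)$. Then draw a list of independent uniform nodes from $I$ and another from $J$. For each of the other $b$ entries, draw a list of independent pairs from $\mu_2$.

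A *transversal* chooses one position in each list. Each of the $S^k$ transversals determines a tuple with distribution $\mu_1^{\otimes a}\otimes\mu_2^{\otimes b}$. Put $u=L+4t$. Call a transversal *clean* if its tuple is admissible and the witness $v$ satisfies the following conditions.

1. If $(i,j)$ is chosen from the two lists of a rectangle, then the nodes $i'$ and $j'$ at all unchosen positions of these lists satisfy $v_{i'j}<u$ and $v_{ij'}<u$.
2. None of these $i'$ is a row outlier, and none of these $j'$ is a column outlier, for the type of that rectangle.
3. The pairs $f$ at all unchosen positions of the other lists satisfy $v_f\le4t$.

Condition on the rectangles and on an admissible tuple at the chosen positions. The witness is then fixed, and the unchosen positions keep their distributions. By (8), (13) and Step 4, each unchosen position violates a condition with probability at most $42R\,\mathrm e^{-3t}$. Since $42kSR\,\mathrm e^{-3t}\le1/2$,
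$$
E(\text{number of clean transversals})\ge\rho S^k/2.\tag{17}
$$

*Step 6: Counting.* We bound the number of clean transversals in two ways, for every realization of the lists.

The first bound adds one variable $\zeta$ for each of the $a$ sampled rectangles. This is the Cayley lifting used to count faces of Minkowski sums (see Karavelas and Tzanaki, 2011). Assign the affine functions
$$
\sigma v_{i'}-\zeta-u/2,\qquad\sigma v_{j'}+\zeta-u/2,\qquad v_f-4t
$$
to the positions in row lists, column lists, and lists of pairs, respectively. These $kS$ functions depend on $d=p+a$ variables and are negative at the origin.

For a clean transversal, evaluate them at its witness $v$, taking $\zeta=\sigma(v_i-v_j)/2$ for a rectangle with chosen pair $(i,j)$. Both chosen positions have value $(v_{ij}-u)/2>0$. An unchosen row position has value $v_{i'j}-(v_{ij}+u)/2<0$, and the same holds for columns. Together with condition 3, this shows that exactly the chosen positions have positive values. Lemma 9 therefore bounds the number of clean transversals, with $n=kS$ and $d=p+a\le p+k/2$.

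The second bound instead adds two variables $\tau,\tau'$ for each type, so that $d=p+2M$. We use it only when $M\le p/6$. For a clean transversal, give these variables their values from Step 4. In a row list, the chosen node has $\sigma v_i+\tau\ge v_{ij}>1$. By conditions 1 and 2, the unchosen nodes have
$$
\sigma v_{i'}+\tau\le\min\{5L,\ \sigma v_i+\tau-1\}.
$$
Hence there is an integer $c\in[1,\lceil5L\rceil]$ such that $\sigma v_{i'}+\tau-c$ is positive exactly at the chosen position. Column lists are treated in the same way, and lists of pairs as before. There are at most $(6L)^k$ choices of these integers, and Lemma 9 applies to each choice.

In both cases, $k,d\le3p$ and $kS+d+1\le7pS$. Combining Lemma 9 with (16) and (17) gives
$$
\mathrm{pr}(\mathcal E_{a,b})\le(2pL)^{C_1p}S^{d/2-k}\le\mathrm e^{C_1x}S^{d/2-k}.
$$
In the first case $k-d/2\ge\frac34(k-2p/3)$, and in the second case $k-d/2=k-(p/2+M)$. With $\kappa=\min\{2p/3,\ p/2+M\}$, we conclude that
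$$
\mathrm{pr}(\mathcal E_{a,b})\le\exp\left\{C_1x-\tfrac34t\,(k-\kappa)\right\}\qquad\text{when }\kappa<k\le p+2.\tag{18}
$$

Let $C_2=4(C_1+8)/3$ and $k_0=\lfloor\kappa+C_2\varepsilon p\rfloor$. Then $k_0\le p$ if $\varepsilon_0$ is small. Suppose $2a(v)+b(v)>k_0$ for some $v\in V$. Deleting pairs one at a time shows that some $\mathcal E_{a,b}$ occurs with $2a+b\in\{k_0+1,k_0+2\}$. There are at most $p+4\le\mathrm e^{3x}$ such events, and each has probability at most $\mathrm e^{-8x}$ by (6) and (18). Their union is the sixth negligible event.

Outside the six events, (14) gives $\Lambda(B)\le k_0L+Cpt$. Since $\lfloor2p/3+y\rfloor\le\lfloor2p/3\rfloor+3y$ for $y\ge0$,
$$
k_0L\le\min\{\lfloor2p/3\rfloor,\ p/2+M\}\,L+3C_2\,pt.
$$
Together with (6) and (15), this proves (1). □

*Proof of Proposition 6.* Fix a graph satisfying the conditions. Let $O$ be the set of nodes in $I_1\cup\dots\cup I_K$ that are incident to an edge in a block, so that $|O|\le m$. Put $z_k=y_j$ if $(i,j)$ is the only edge of block $k$, and $z_k=0$ if block $k$ is crowded. Define
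$$
P_0(s)=(s-1)^{2(m-|O|)}\prod_{i\in O}(s-s_i)^2,\qquad Q_2(k)=\prod_{k'\text{ crowded}}(1-k/k')^2.
$$
By interpolation, choose $Q_1$ and $U$ of degree at most $m-1$ with $Q_1(k)=Q_2(k)z_k$ for all blocks containing an edge and $U(s_i)=Q_2(k)z_k^2$ for $i\in O\cap I_k$. The polynomial $P=P_0+\xi U$ is monic of degree $2m$, and $Q_2(0)=1$. Thus (4) defines a vector $w\in B$, which satisfies
$$
w_i+w_j=-\xi\,Q_2(k)(y_j-z_k)^2\qquad(i\in O\cap I_k,\ j\in J_k).\tag{19}
$$

For the pairs not covered by (19), consider first $\xi=0$. We have $0\le P_0(s_i)\le1$ and $c=6LP_0(0)/\theta\ge3$. The remaining pairs in blocks are non-edges, and they have $w_i+w_j=-P_0(s_i)<0$. For $i\in I_k$ and $j\in J_{k'}$ with $k\ne k'$, the sum $c(k-k')-P_0(s_i)$ has the sign of $k-k'$. The sums are positive within $\bigcup_kI_k$ and negative within $\bigcup_kJ_k$.

On $\mathcal R$, all these sums are therefore positive for edges and negative for non-edges. The signs persist for small $\xi>0$. Since there are finitely many graphs, one $\xi$ works for all of them.

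Now choose $\gamma\in B$ by taking $Q_1=Q_2=0$ and an interpolating polynomial of degree at most $m-1$ in place of $P$. Its value at $s_i$, for $i\in O$, is $\theta$ if the block of $i$ is crowded and 0 otherwise. Consider $\gamma+uw$ as $u\to\infty$. The rows of $O$ in crowded blocks have the same likelihood as under $\beta$. Each of the $X_1$ edges that is alone in its block has probability $1/2$ instead of $q$. The likelihood of every other pair tends to 1. Both claims follow. □

*Proof of Theorem 2.* Enlarging $B$ cannot decrease $\Lambda(B)$, so subspaces of dimension at most $p$ suffice. The vector (3) satisfies $\|\beta\|_\infty\le6(K+1)L$.

For (a), take $K=m$, $r=0$ and $q=n^{-2}$ in Section 3.1. Each block has exactly one edge with probability $(1-n^{-2})^{n^2-1}\ge\mathrm e^{-1}$, independently of the others. With probability at least $\mathrm e^{-m}/2$, Proposition 6 therefore gives
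$$
\Lambda(B)\ge m\log(n^2/2)\ge2m\log\{N/(2p)\},
$$
where we used $n\ge N/(4m)$. Also $6(m+1)\le3p$.

For (b), put $\omega=\min\{p,\ H_N/(12pL)\}$, which tends to infinity, and take
$$
K=\lfloor\omega p\rfloor,\quad r=\lfloor p/\sqrt\omega\rfloor,\quad m=\lfloor(p-1-2r)/3\rfloor,\quad q=\frac{m-m^{2/3}}{Kn^2}.
$$
For large $N$, these choices are permitted in Section 3.1, and $\|\beta\|_\infty\le H_N$. Moreover, $m\sim p/3$ and $\log(1/q)\sim2L$. By Chebyshev's inequality, $m-2m^{2/3}\le X\le m$ with probability tending to 1.

The expected number of edges in crowded blocks is at most $(EX)^2/K\le p/\omega$. By Markov's inequality, this number is at most $r$ with probability tending to 1. On the intersection of these events with $\mathcal R$, Proposition 6 applies and $X_1\ge(1/3-o(1))p$. This proves (b).

For (c), use Section 3.2 with $q=(m-m^{2/3})/\binom N2$. Again $m-2m^{2/3}\le X\le m$ with probability tending to 1. Now $m\sim p/4$, and the claim follows from (5). □

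*Proof of Corollary 3.* For $\beta\in B_1$, we have $\hat\ell(B_2)-\hat\ell(B_1)=\Lambda(B_2)-\Lambda(B_1)$. By Lemma 8,
$$
0\le\Lambda(B_1)\le(2p_1+1)L=o(pL)
$$
with probability at least $1-1/N$. For $\alpha>\alpha^*$, apply Theorem 1 to $B_2$ with $\delta=1/N$. For $\alpha<\alpha^*$, take $B_2$ and $\beta$ from Theorem 2(b) or (c), and let $B_1$ be any subspace of $B_2$ of dimension $p_1$ that contains $\beta$. □

*Proof of Proposition 4.* Fix an integer $m>\max\{4\alpha,9/\delta\}$. In Section 3.1, take $K=m^3$, $r=0$ and $q=m/(2Kn^2)$. Let $B_2=B$, and let $B_1$ be the subspace obtained by setting $Q_2=0$. It contains $\beta$ and has codimension at most one in $B_2$.

The probability that $X\notin[m/4,m]$ is at most $8/m$, and the probability of a crowded block is at most $1/(4m)$. With probability tending to 1, $\mathcal R$ occurs and every edge $(i,j)$ in a block has $\min\{y_j,\ n+1-y_j\}\ge\sqrt n$. For large $N$, all the favorable events thus hold with probability at least $1-\delta$.

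Under $B_1$, the log odds along a row of a block are affine in $y_j$. If the edge in a row has probability $\pi$, then at least $\sqrt n-1$ non-edges in that row have edge probability at least $\pi$. The likelihood of the row is consequently at most $\pi(1-\pi)^{\sqrt n-1}\le n^{-1/2}$. By Proposition 6,
$$
2\{\hat\ell(B_2)-\hat\ell(B_1)\}\ge(m/4)\log n-2m\log2>\alpha\log N
$$
for large $N$. In particular $B_1\ne B_2$, so the codimension is exactly one. □

*Proof of Corollary 5.* By Theorem 1, $\Lambda(B_2)\le\lambda$ with probability at least $1-\delta$. We work on this event. If $\beta\in B_1$, then $\hat\ell(B_2)-\hat\ell(B_1)\le\Lambda(B_2)\le\lambda$.

For the second claim, take $\hat\pi$ from Lemma 7 applied to $B_2$. Since $h^2\le\mathrm{KL}$, we have $h(\hat\pi,\pi(\beta))\le\sqrt\lambda$. The triangle inequality then gives
$$
\hat\ell(B_2)-\hat\ell(B_1)\ge\inf_{\gamma\in B_1}h^2(\hat\pi,\pi(\gamma))\ge\left\{\inf_{\gamma\in B_1}h(\pi(\beta),\pi(\gamma))-\sqrt\lambda\right\}^2>\lambda.\qquad\square
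$$
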